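\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand*{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }
\renewcommand{\tilde}{\widetilde}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ffi}{\varphi}
\newcommand*{\EE}{\mathsf E}
\newcommand*{\PP}{\mathsf P}
\newcommand*{\bbR}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Smoothness of optimal switching boundaries in tracking a finite-state
Markov process under scalar Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of an observed one-dimensional Brownian motion depends on a hidden
Markov process with any finite number of states. A two-valued control has to
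follow this process under discounted running and switching costs. We prove a
dichotomy at every boundary point of a switching region where the local gain
from switching is not zero: the short-time probability that the posterior is in
the region tends to $0$ or to $1/2$. In the second case the boundary is locally a
$C^\infty$ hypersurface of the manifold on which the posterior moves, and smooth
fit holds. When the target is the sign of a non-vanishing drift, then for
almost every fixed switching cost all switches after time zero almost surely
occur at such points. Smooth fit can fail at a point of the first kind, already
with three states.
\end{abstract}

\section{Introduction}
We study sequential tracking of a hidden Markov process which determines the
drift of an observed Brownian motion. Muravlev, Urusov and Zhitlukhin
\cite{MUZ} solved this multiple changepoint problem for a symmetric process with
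two states. Their optimal rule switches when the posterior mean reaches a
threshold, and the threshold is found from the smooth fit condition.

Two states no longer suffice if the times between changes are not exponential,
or if the drift has several possible magnitudes. With $N$ states the posterior
has $N-1$ coordinates, but it is still driven by one Brownian motion. The
thresholds become free boundaries for an operator which in general is neither
elliptic nor parabolic. One cannot expect formulas for them. The question is
whether the picture behind the two-state solution survives: does the optimal
rule switch on smooth surfaces, and does smooth fit hold there?

We answer this for an arbitrary finite-state process and a two-valued control.
Boundary points at which the local gain from switching does not vanish are of
two kinds, regular and singular. Near a regular point the boundary is a
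$C^\infty$ hypersurface and smooth fit holds. At a singular point smooth fit may
fail. However, given the initial law, for almost every value of the fixed cost
the optimal rule almost surely makes no switch at a singular point after time
zero. We also show that the entire boundary is smooth in two cases: tracking the
sign of the drift with a small constant switching cost, and the disorder problem
with a phase-type prior and a positive Markov drift after the disorder.
Smoothness always refers to the manifold on which the posterior moves, which for
generic parameters is the whole open simplex.

The proof goes through a regularity theorem for Lipschitz solutions of obstacle
problems for H\"ormander operators with one diffusive direction. It holds in any
dimension and for any number of commutators. Its main step, from a Lipschitz
boundary to a $C^\infty$ one, uses only interior estimates and a
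one-dimensional barrier. Vector observations are not covered.

Let us describe the related work. Gapeev \cite{Gapeev} treated non-symmetric
two-state signals, and Bayraktar and Ludkovski \cite{BL} treated many states with
point process observations. Hypoelliptic stopping problems from quickest
detection were solved in \cite{JP,EMP}, where the boundaries are characterised
by integral equations. De Angelis and Peskir \cite{DP} derive smooth fit from
probabilistic regularity of the boundary, and De Angelis and Stabile \cite{DS}
give conditions for a boundary to be Lipschitz.

For elliptic and parabolic operators, the division into regular and singular
points and the smoothness of the regular part are classical \cite{Caf,KN,CPS}.
Discontinuities of the time derivative at singular points are studied in
\cite{BDM}. Much less is known for degenerate operators. Danielli, Garofalo and
Petrosyan \cite{DGP} obtained $C^{1,\gamma}$ free boundaries for sub-Laplacians
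of step two. For Kolmogorov operators the regularity of the solution was studied
in \cite{FNPP}. The closest result known to us is due to Bowman \cite{Bowman}.
He showed that solutions for the Kolmogorov operator are Lipschitz, used this to
obtain a monotonicity formula, and proved that under a thickness condition the
free boundary is $\frac12$-H\"older in the degenerate variables. For one
velocity variable and a smooth positive right-hand side, our propositions give
$C^\infty$ regularity at regular points.

Several of our tools are borrowed. The blow-up argument uses the energy of Weiss
\cite{Weiss} together with the Lipschitz bound, as in \cite{Bowman}. Directional
monotonicity is a standard device, see \cite{CPS}. Improving the boundary
through the equations for the derivatives of the solution is in the spirit of
\cite{DSS}, and avoiding singular points by a monotone perturbation is in the
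spirit of \cite{Monneau,FRS}.

Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:sol} states the
results, and Section~\ref{sec:proofs} proves them. The appendix collects the
interior estimates and the facts on H\"older spaces that we use.

\section{The problem}\label{sec:prob}
Let $\theta$ be a c\`adl\`ag Markov process on a set $E$ of $N$ elements, with
generator $Q=(q_{ij})$. Under $\PP_\pi$ its initial law is $\pi$, which we take
from the open simplex $\Delta$ of strictly positive probability vectors. We
observe
\[
X_t=\int_0^t h(\theta_s)\,ds+W_t,\qquad t\ge0,
\]
where $h\colon E\to\bbR$ is not constant and $W$ is a standard Brownian motion
independent of $\theta$. A function $g$ on $E$ is identified with the vector
$(g_i)$ and with the linear function $g(\pi)=\sum_i g_i\pi_i$.

A control is a $\{-1,1\}$-valued c\`adl\`ag process $A$ adapted to the usual
augmentation of the filtration of $X$. It may jump at time zero. Given
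$\alpha>0$, $c>0$ and non-negative functions $\ell_\pm$, $k_\pm$ on $E$, put
\[
J(\pi,A)=\EE_\pi\biggl[\int_0^\infty e^{-\alpha t}\ell_{A_t}(\theta_t)\,dt
+\sum_{t\ge0}e^{-\alpha t}I(A_t\ne A_{t-})\bigl(c+k_{A_t}(\theta_t)\bigr)\biggr].
\]
For $a=\pm1$ let $V_a(\pi)$ be the infimum of $J(\pi,A)$ over the controls with
$A_{0-}=a$.

Our principal example is the \emph{sign problem}. Here $h$ takes both signs and
does not vanish, and
\[
\ell_a(i)=I(a\ne\sgn h_i),\qquad k_a=c_2\ell_a,\qquad c_2\ge0 .
\]
For a symmetric two-state process with $h=\pm\mu$ this is the problem of
\cite{MUZ}.

A control is a functional of $X$, so $J$ is linear in $\pi$ and affine in $c$.
Thus $V_a$ is concave in each of these variables. Since
$0\le V_a\le\max\ell_a/\alpha$, it is locally Lipschitz in $\Delta$, uniformly
in~$c$.

\section{Solution of the problem}\label{sec:sol}
\subsection{Main result}
We first recall the reduction to a fully observed problem. Put $H=\diag(h)$ and
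$G=Q^\top-\frac12H^2$. To a matrix $M$ associate the vector field
$F_M(\pi)=M\pi-\pi\sum_i(M\pi)_i$. The conditional law $\Pi_t$ of $\theta_t$
satisfies
\[
d\Pi_t=Q^\top\Pi_t\,dt+F_H(\Pi_t)\,dB_t,
\]
where $B$ is the innovation Brownian motion \cite[Chapter~9]{LS}. It is the
normalised solution of the Stratonovich equation $du=Gu\,dt+Hu\circ dX$, and its
generator is
\[
L=\tfrac12F_H^2+F_G+h(\pi)F_H .
\]
The field $F_H$ does not vanish in $\Delta$.

Consider the connected matrix group whose Lie algebra is generated by $H$ and
$G$, acting on the projective space. The components of the intersections of its
orbits with $\Delta$ will be called \emph{leaves}. They are immersed manifolds,
and we use their manifold topology. By the equation for $u$, the process $\Pi$
moves continuously in one leaf. The fields $F_H$, $F_G$ and their commutators
span the tangent spaces of the leaf, so H\"ormander's condition holds there.

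If $Q$ is irreducible and the differences $h_i-h_j$, $i\ne j$, are distinct, then
the only leaf is $\Delta$. Indeed, commutators with $H$ isolate each off-diagonal
entry of $G$, and these matrix units generate all traceless matrices.

Define
\[
w_a=c+k_{-a}+V_{-a}-V_a,\qquad f_a=\ell_a-\ell_{-a}+(Q-\alpha)(c+k_{-a}).
\]
Then $w_a\ge0$ and $w_++w_-=2c+k_++k_-$. So the \emph{switching regions}
$D_a=\{w_a=0\}$ are disjoint and closed in $\Delta$. The linear function $f_a$ is
the local gain from switching: it is the rate at which one loses by postponing a
switch from $a$.

We use the following standard consequences of dynamic programming, see
\cite[Chapter~5]{Pham} and \cite[Chapter~I]{PS}. The process
$e^{-\alpha t}V_a(\Pi_t)+\int_0^te^{-\alpha s}\ell_a(\Pi_s)\,ds$ is a
submartingale, and a martingale until $\Pi$ enters $D_a$. The control $A^*$ which
leaves its current value $a$ as soon as $\Pi_t\in D_a$ is optimal. Consequently,
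\begin{equation}\label{eq:M}
M^a_t=e^{-\alpha t}w_a(\Pi_t)-\int_0^te^{-\alpha s}f_a(\Pi_s)\,ds
\end{equation}
is a supermartingale until $\Pi$ enters $D_{-a}$, and a submartingale until it
enters~$D_a$.

\begin{theorem}\label{th:main}
(i) On $D_a$ we have $f_a\ge0$, and $f_a(p)=0$ at $p\in D_a$ implies
$F_Hf_a(p)=0$. In the sign problem $f_a>0$ on $D_a$.

\smallskip\noindent
(ii) Let $S$ be a leaf, and let $p$ be a boundary point of $D_a\cap S$ in $S$
with $f_a(p)>0$. Then the limit
\[
\lim_{t\downarrow0}\PP_p(\Pi_t\in D_a)
\]
exists and equals $1/2$ or $0$. Call $p$ \emph{regular} in the first case and
\emph{singular} in the second. Near a regular point, the boundary of $D_a\cap S$
is a $C^\infty$ hypersurface of $S$ transversal to $F_H$. The restriction of
$V_a$ to $S$ is $C^1$ across this hypersurface and $C^\infty$ up to it from each
side.

\smallskip\noindent
(iii) Fix $\pi\in\Delta$, the value $A_{0-}$ and all the parameters except $c$.
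For Lebesgue-almost every $c>0$, with $\PP_\pi$-probability one, no switch of
$A^*$ at a positive time occurs at a singular point. In the sign problem all
these switches therefore occur at regular points.
\end{theorem}

Part (ii) follows from two local statements which do not involve filtering. In a
neighbourhood $O$ of the origin in $\bbR\times\bbR^n$, consider a diffusion
$Z_t=(x_t,y_t)$ with generator
\begin{equation}\label{eq:L}
L=\tfrac12\partial_x^2+\nu(x,y)\partial_x+b(x,y)\cdot\nabla_y .
\end{equation}
Assume that $\nu,b,f\in C^\infty(O)$, $f(0)>0$, $\alpha\ge0$, and that
$\partial_x$, $b\cdot\nabla_y$ and their commutators span $\bbR^{1+n}$ at each
point. Let $w\ge0$ be Lipschitz, put $\Omega=\{w>0\}$, and suppose that
$0\in\partial\Omega$ and, in the sense of distributions,
\begin{equation}\label{eq:obst}
(L-\alpha)w\le f\ \text{ in }O,\qquad (L-\alpha)w=f\ \text{ in }\Omega .
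\end{equation}

\begin{proposition}\label{pr:lip}
As $t\downarrow0$, the probability $\PP_0(w(Z_t)=0)$ tends to $0$ or to $1/2$. In
the second case, possibly after replacing $x$ by $-x$, there is a Lipschitz
function $\beta$ such that near the origin
\begin{equation}\label{eq:graph}
\Omega=\{x>\beta(y)\},\qquad |\nabla w|\le C\,(x-\beta(y))\ \text{ in }\Omega .
\end{equation}
\end{proposition}

\begin{proposition}\label{pr:smooth}
If \eqref{eq:graph} holds, then near the origin $\beta$ is $C^\infty$ and $w$ is
$C^\infty$ in $\Omega$ up to the boundary.
\end{proposition}

\begin{remark}
Here are the ideas behind the proofs. In time $r^2$ the process $y_t$ deviates
from a straight line by $O(r^3)$. As $w$ is Lipschitz, this is negligible compared
with the size $r^2$ of $w$. Hence blow-ups solve a one-dimensional parabolic
problem, whatever the dimension $n$.

When a Lipschitz boundary is flattened, $\nabla\beta$ enters only the coefficient
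of a first derivative in the direction of the noise. This leaves room to gain a
fixed fraction of a derivative at each step of an iteration.

Finally, raising $c$ by $\eps$ makes a switch at a singular point worse than
optimal by much more than $\eps^2$. Concavity in $c$ allows this to affect the
optimal rule only for a null set of costs.
\end{remark}

\subsection{Particular problems}
In the sign problem let $\Gamma=\{y\in\Delta:\sum_iy_i\sgn h_i=0\}$. Every
$\pi\in\Delta$ can be written uniquely as
\begin{equation}\label{eq:coord}
\pi_i=\frac{y_ie^{xh_i}}{\sum_jy_je^{xh_j}},\qquad x\in\bbR,\ y\in\Gamma,
\end{equation}
and in these coordinates $F_H=\partial_x$. For small costs the two-threshold rule
of \cite{MUZ} persists, with thresholds depending on $y$. The cube root below is
familiar from one-dimensional models of hysteresis \cite{Dixit}.

\begin{theorem}\label{th:small}
Consider the sign problem with $c_2=0$. For all sufficiently small $c$ there are
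Lipschitz functions $\beta_0<\beta_1$ on $\Gamma$ such that
\[
D_+=\{x\le\beta_0(y)\},\qquad D_-=\{x\ge\beta_1(y)\}.
\]
All boundary points are regular, so $\beta_0$ and $\beta_1$ are $C^\infty$ along
every leaf. As $c\to0$, both $\beta_1(y)$ and $-\beta_0(y)$ equal
\[
\biggl(\frac{3c}{2\sum_i|h_i|y_i}\biggr)^{1/3}+O(c^{2/3}),
\]
uniformly in $y$.
\end{theorem}

The propositions also apply to undiscounted stopping problems. Split $E$ into
non-empty sets $E_0$ and $E_1$, with no jumps from $E_1$ to $E_0$. Let $h=0$ on
$E_0$ and $h>0$ on $E_1$, and let $\vartheta$ be the time when $\theta$ enters
$E_1$. The disorder problem is to minimise
$\PP_\pi(\tau<\vartheta)+c\,\EE_\pi(\tau-\vartheta)^+$ over finite stopping
times $\tau$ of $X$.

\begin{theorem}\label{th:disorder}
In this disorder problem, the boundary of the stopping set in $\Delta$ meets each
leaf in a (possibly empty) $C^\infty$ hypersurface. The restriction of the value
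function to each leaf is $C^1$.
\end{theorem}

Singular points do exist, and they may persist for an interval of costs.

\begin{example}
Let $E=\{-1,0,1\}$ and $h_i=i$. The state $0$ jumps to each of $\pm1$ with
intensity $1/2$, and $\pm1$ are absorbing. Take $\alpha=1$, $k_\pm=\ell_+=0$,
$\ell_-(i)=4I(i=0)$ and any $c\in(0,2)$. Then $V_+=0$, and a single switch from
$-1$ at time $\tau$ costs $2\pi_0+\EE_\pi e^{-\tau}(c-2\Pi^0_\tau)$. In
particular $V_-\le\min(c,2\pi_0)$.

Let $p_0=c/2$ and $p_{-1}=p_1$. For $R=(\Pi^0)^2/(\Pi^{-1}\Pi^1)$, It\^o's
formula gives
\[
d\log R=-\Bigl(1+\frac{\Pi^0}{2\Pi^{-1}}+\frac{\Pi^0}{2\Pi^{1}}\Bigr)dt .
\]
We have $\Pi^0/(1-\Pi^0)\le\sqrt R/2$, with equality at $p$. So under $\PP_p$ we
have $\Pi^0_t<c/2$, and hence $\Pi_t\notin D_-$, for all $t>0$. It follows that
$V_-(p)=c$. Since $f_-(p)=c>0$, the point $p$ is singular. Its leaf is open,
because $F_H$ preserves $R$ and $F_G$ does not. Two different affine functions
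touch $V_-$ from above at $p$, so $V_-$ is not differentiable there.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the auxiliary results}
We shrink $O$ whenever necessary, and $C$ denotes varying constants. Dividing $w$
and $f$ by $f(0)$, we assume $f(0)=1$ and $f\ge1/2$.

We apply Dynkin's formula and the maximum principle to locally Lipschitz
functions which satisfy a differential inequality in distributions. This is
justified by mollification. The second-order coefficient is constant and the
others are Lipschitz, so the commutator with the mollifier tends to zero locally
uniformly on such functions.

\begin{proof}[Proof of Proposition~\ref{pr:lip}]
\step1 By H\"ormander's theorem \cite{Hor}, $w\in C^\infty(\Omega)$. Put
$\bar f=f+\alpha w$. If $\psi$ is smooth, convex, non-decreasing and zero near
$0$, then $\psi(w)$ is smooth in $O$ and $L\psi(w)\ge\psi'(w)\bar f\ge0$. Letting
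$\psi$ tend to the identity, we get $0\le Lw\le\bar f$.

Hence $w_{xx}$ is bounded. By continuity, $w(\cdot,y)\in C^{1,1}$ uniformly for
every $y$. By interpolation, $w_x$ is $\frac12$-H\"older in $y$. It vanishes
outside $\Omega$, where $w$ attains its minimum. Therefore
\begin{equation}\label{eq:growth}
w\le C(x^2+|y|),\qquad |w_x|\le C(|x|+|y|^{1/2}).
\end{equation}

For a small vector $v\in\bbR^{1+n}$ put $\delta_vw=(w(\cdot+v)-w)/|v|$. Since
$\nabla w$ is bounded, $L[w(\cdot+v)]\le\bar f+C|v|$. Thus
\begin{equation}\label{eq:diff}
|\delta_vw|\le C,\qquad \delta_vw\ge0\ \text{ outside }\Omega,\qquad
L\delta_vw\le C\ \text{ in }\Omega .
\end{equation}
Differentiating the equation, we also get $|Lw_x|\le C$ in $\Omega$.

Put $e=b(0)$. Take a small $r>0$ and start $Z$ from $q\in\Omega$ with
$|q|\le r^3$. Let $\sigma$ be the first time when $Z_t\notin\Omega$, or $|x_t|=r$,
or $t=r^2$. Until $\sigma$ the process stays in the tube
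\[
\mathcal T_r=\{(x,y):|x|\le r,\ |y-te|\le Cr^3\text{ for some }t\in[0,r^2]\}.
\]
If $Z_\sigma\in\Omega$, then $\sigma=r^2$ or $|B_\sigma|\ge r/2$, where $B$ drives
$Z$. By Chebyshev's inequality,
$\PP_q(Z_\sigma\in\Omega)\le5r^{-2}\EE_q\sigma$.

Now let $\zeta$ be continuous in $O$ and locally Lipschitz in $\Omega$. Suppose
that $\zeta\ge0$ outside $\Omega$, $\zeta\ge-m_1$ in $\mathcal T_r$ and
$L\zeta\le m_2$ in $\Omega$, with constants $m_1\ge0$ and $m_2\in\bbR$. Dynkin's
formula gives
\begin{equation}\label{eq:min}
\zeta(q)\ge-(5m_1r^{-2}+m_2)\,\EE_q\sigma .
\end{equation}

\step2 We find the blow-ups of $w$. For small $t>0$ and $x\in\bbR$ let
$\hat w(x,t)=\chi(x)w(x,te)$, where $\chi$ is a cutoff equal to $1$ near zero.
Almost everywhere,
\[
\tfrac12\hat w_{xx}+\hat w_t=I(\hat w>0)+O(|x|+\sqrt t).
\]
On $\{\hat w>0\}$ this follows from the equation, \eqref{eq:growth} and the
boundedness of $\nabla w$ and $w_{xx}$. On $\{\hat w=0\}$ the left-hand side
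vanishes almost everywhere.

The function $\ffi(\xi,s)=\exp(s)\,\hat w(\xi\exp(-s/2),\exp(-s))$ then satisfies
\[
\ffi_s=\tfrac12\ffi_{\xi\xi}-\tfrac12\xi\ffi_\xi+\ffi-I(\ffi>0)+\mathcal R,\qquad
|\mathcal R|\le C(1+|\xi|)\exp(-s/2).
\]
Here $\ffi_{\xi\xi}$ is bounded, and $\ffi$, $\ffi_\xi$, $\ffi_s$ are
$O(1+\xi^2)$. Let $\mathsf n$ be the standard Gaussian measure and
\[
\mathcal E(s)=\int\bigl(\tfrac14\ffi_\xi^2-\tfrac12\ffi^2+\ffi\bigr)\,d\mathsf n .
\]
This function is bounded and absolutely continuous. Integrating by parts and
using that $\ffi_s=0$ almost everywhere on $\{\ffi=0\}$, we obtain
\[
\mathcal E'=-\int\ffi_s(\ffi_s-\mathcal R)\,d\mathsf n
\le-\tfrac12\int\ffi_s^2\,d\mathsf n+C\exp(-s).
\]
So $\iint\ffi_s^2\,d\mathsf n\,ds<\infty$. Hence every sequence $s_j\to\infty$ has
a subsequence along which $\ffi(\xi,s_j+s)$ converges locally uniformly to a
function $\ffi_\infty(\xi)$ independent of $s$. This function is non-negative,
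belongs to $C^{1,1}$, grows at most quadratically, and solves
\[
\ffi_\infty''-\xi\ffi_\infty'+2\ffi_\infty=2\quad\text{on }\{\ffi_\infty>0\}.
\]

The set $\{\ffi_\infty>0\}$ has no bounded component. On the closure of such a
component, $\ffi_\infty'$ would be a non-zero solution of $g''-\xi g'+g=0$ with
three zeros. This contradicts Sturm's separation theorem, as $g=\xi$ is a
solution.

On an unbounded component we have $\ffi_\infty=1+\kappa(\xi^2-1)$ for a constant
$\kappa$, since the other solutions grow faster than any power. If the component
is a half-line, then $\ffi_\infty=\ffi_\infty'=0$ at its endpoint. This forces the
endpoint to be $0$ and $\kappa=1$. If it is the whole line, then $0\le\kappa<1$.

Thus $w_\infty(x,t)=t\ffi_\infty(x/\sqrt t)$ is one of the functions
\begin{equation}\label{eq:list}
0,\qquad (x^+)^2,\qquad (x^-)^2,\qquad \kappa x^2+(1-\kappa)t\quad(0\le\kappa\le1).
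\end{equation}
We conclude that every sequence $r\to0$ has a subsequence along which, for one of
these functions and for every $K$,
\begin{equation}\label{eq:blow}
w(x,y)=w_\infty(x,t)+o(r^2),\qquad w_x(x,y)=\partial_xw_\infty(x,t)+o(r),
\end{equation}
uniformly over $|x|\le Kr$, $0\le t\le Kr^2$, $|y-te|\le Kr^3$. The Lipschitz
bound in $y$ extends the convergence to $t$ near $0$ and to $y\ne te$. The second
relation follows from the first because $w_{xx}$ is bounded.

\step3 If $w_\infty=0$, apply \eqref{eq:min} to $\zeta=-w$ with $m_1=o(r^2)$ and
$m_2=-1/2$. For small $r$ in the subsequence we get $w(q)\le0$ for all
$q\in\Omega$ with $|q|\le r^3$. This contradicts $0\in\partial\Omega$.

Suppose that $w_\infty=(x^+)^2$ for some sequence; the case $(x^-)^2$ is
symmetric. Take
\[
\zeta=rw_x+r^3\delta_vw-w .
\]
It is non-negative outside $\Omega$, and $L\zeta\le-1/4$ in $\Omega$ for small
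$r$. In $\mathcal T_r$ we have $\zeta=2rx^+-(x^+)^2+o(r^2)\ge-o(r^2)$, uniformly
in $v$. So for one small $r$, \eqref{eq:min} gives $\zeta\ge0$ in
$\Omega\cap\{|q|\le r^3\}$. Letting $v\to0$ in the $y$-directions, we get
\[
r^2|\nabla_yw|\le w_x\quad\text{in }\Omega\cap\{|q|\le r^3\}.
\]
Since $\nabla w=0$ almost everywhere outside $\Omega$, near the origin $w$ is
non-decreasing in all directions $(1,v')$ with $|v'|\le r^2$. Therefore $\Omega$
is locally the epigraph of a Lipschitz function $\beta$ with $\beta(0)=0$. The
bound on $w_{xx}$ gives $w_x\le C(x-\beta(y))$, and \eqref{eq:graph} follows.
Until $Z$ leaves $O$ we have $x_t-\beta(y_t)=B_t+O(t)$ under $\PP_0$, so the
probability in question tends to $1/2$.

In the remaining case all limits are of the last type in \eqref{eq:list}. Under
$\PP_0$ we have $x_t=B_t+O(t)$ and $y_t=te+O(t^{3/2})$ in probability. By
\eqref{eq:blow}, every sequence $t\to0$ has a subsequence along which $w(Z_t)/t$
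converges in law to $\kappa B_1^2+1-\kappa$. This variable is almost surely
positive, so $\PP_0(w(Z_t)=0)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:smooth}]
\step1 We may assume $n\ge1$. Put $z=x-\beta(y)$, write
$\tilde u(z,y)=u(z+\beta(y),y)$, and define
\[
L_0=\tfrac12\partial_x^2+b\cdot\nabla_y,\qquad
\tilde L=\tfrac12\partial_z^2+\tilde b\cdot\nabla_y .
\]
If $u$ and $u_x$ are locally Lipschitz, then almost everywhere
\begin{equation}\label{eq:chain}
\tilde L\tilde u=\tilde{L_0u}+(\tilde b\cdot\nabla\beta)\,\tilde u_z .
\end{equation}
Fix a small box $\mathcal B=[0,\rho)\times\{|y|<\rho\}$. Let $Y$ and $Y_z$ be
Lipschitz with compact support in $\mathcal B\cap\{z>0\}$, and put
$\|Y\|_*=\|Y\|_\infty+\|Y_z\|_\infty+\|\tilde LY\|_\infty$. By \eqref{eq:chain},
the interior estimates \eqref{eq:RS} and \eqref{eq:interp} of the appendix become
\begin{equation}\label{eq:int}
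\|Y\|_{C^\gamma}\le C\|Y\|_*,\qquad
\|Y_z\|_\infty\le C\|Y\|_\infty^{2/5}\|Y\|_*^{3/5}.
\end{equation}
The constants do not depend on the distance from the support to $\{z=0\}$.

Below $C^s$ is the H\"older space in the variable $y$. For $s=0$ we interpret
$C^s$ as $L^\infty$, and $C^{1+s}$ as the Lipschitz class. Consider the following
statement.

\smallskip
$(H_s)$ \ The function $\beta$ is locally $C^{1+s}$ in $\{|y|<\rho\}$. For every
first partial derivative $\partial w$ and every smooth $\chi$ with compact support
in $\mathcal B$, the function $U=\chi\,\tilde{\partial w}$ satisfies
\[
\|U(z,\cdot)\|_{C^s}\le Cz,\qquad \|U_z(z,\cdot)\|_{C^s}\le Cz^{-1/2},\qquad z>0.
\]

We fix an irrational $\gamma'\in(0,2\gamma/35)$ and prove $(H_s)$ for
$s=0,\gamma',2\gamma',\dots$ Note that $U$ and $U_z$ are locally Lipschitz in
$\{z>0\}$, since $w$ is smooth in $\Omega$. There we have
\begin{equation}\label{eq:der}
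L_0\,\partial w=\partial(f+\alpha w-\nu w_x)-(\partial b)\cdot\nabla_yw .
\end{equation}
The only second derivative on the right is $\partial_x\partial w$.

\step2 Let us prove $(H_0)$. The bound $|U|\le Cz$ is \eqref{eq:graph}. For the
second bound it suffices to take $\chi$ independent of $z$ near $z=0$. Then
$|\tilde LU|\le C(1+|U_z|)$ by \eqref{eq:chain} and \eqref{eq:der}.

Fix $r\in(0,\rho)$. Let $I_j=[r(1+2^{-j})/2,\ r(2-2^{-j})]$, and let $m_j$ be the
supremum of $|U_z|$ over $z\in I_j$. The sequence $(m_j)_{j\ge0}$ is bounded. Take
a cutoff $\zeta_j(z)$ supported in $I_{j+1}$ and equal to $1$ near $I_j$, with
$|\zeta_j'|^2+|\zeta_j''|\le C4^jr^{-2}$. Then $\|\zeta_jU\|_\infty\le Cr$ and
$\|\zeta_jU\|_*\le C4^j(1+m_{j+1})/r$. By \eqref{eq:int} and Young's inequality,
\[
m_j\le Cr^{-1/5}\bigl(4^j(1+m_{j+1})\bigr)^{3/5}
\le\tfrac1{16}m_{j+1}+C8^jr^{-1/2}.
\]
Iteration gives $m_0\le Cr^{-1/2}$, as required.

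\step3 Assume $(H_s)$. By \eqref{eq:chain} and \eqref{eq:der}, $\tilde LU$ is a
linear combination of $1$, the components of $\tilde{\nabla w}$ and their
$z$-derivatives. The coefficients are supported in the support of $\chi$ and are
bounded in $C^s$ uniformly in $z$. Hence
$\|\tilde LU(z,\cdot)\|_{C^s}\le Cz^{-1/2}$.

Let $Tg=g-\eta_\eps*g$, where $\eta_\eps$ is a mollifier in $y$ at a small scale
$\eps$. Fix an integer $m>s+2$. By \eqref{eq:A1}, both $Y=T^mU$ and $Y=T^{m+1}U$
satisfy
\begin{equation}\label{eq:Y}
|Y|\le C\eps^sz,\qquad |Y_z|+|\tilde LY|\le C\eps^sz^{-1/2}.
\end{equation}
We improve these bounds for $Y=T^{m+1}U$ in three stages.

First, apply the H\"older estimate in \eqref{eq:int} to $\zeta(z)T^mU$. Here
$\zeta$ vanishes near $0$, equals $z^2$ outside an arbitrarily small neighbourhood
of $0$, and has $|\zeta''|\le C$. By \eqref{eq:Y}, $\|\zeta T^mU\|_*\le C\eps^s$.
Thus $\|T^mU(z,\cdot)\|_{C^\gamma}\le C\eps^sz^{-2}$, and applying $T$ once more
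we get
\begin{equation}\label{eq:far}
|Y|\le C\eps^{s+\gamma}z^{-2}.
\end{equation}

Second, in the strip $0<z<r$ compare $\pm Y$ with
\[
g(z)=C_1\eps^sz\,\bigl(\eps^\gamma r^{-3}+r^{1/2}-z^{1/2}\bigr),\qquad
\tilde Lg=-\tfrac38C_1\eps^sz^{-1/2}.
\]
For large $C_1$ we have $\tilde L(\pm Y-g)\ge\eps^sz^{-1/2}$. Also $|Y|\le g$ at
$z=0$, at $z=r$ and for large $|y|$. By the maximum principle, $|Y|\le g$ in the
strip. Take $r=\eps^{2\gamma/7}$ and use \eqref{eq:far} for $z\ge r$. This gives
\begin{equation}\label{eq:gain1}
|Y|\le C\eps^{s+\gamma/7}z\quad\text{for all }z>0 .
\end{equation}

Third, take any $r\in(0,\rho)$, and a fixed cutoff $\zeta$ supported in $(1/2,2)$
and equal to $1$ near $1$. The function $\zeta(z/r)Y$ is bounded by
$C\eps^{s+\gamma/7}r$, and its norm $\|\cdot\|_*$ is at most $C\eps^sr^{-3/2}$.
The second estimate in \eqref{eq:int} yields
\begin{equation}\label{eq:gain2}
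|Y_z(r,y)|\le C\eps^{s+2\gamma/35}r^{-1/2}.
\end{equation}
By \eqref{eq:A2}, the bounds \eqref{eq:gain1} and \eqref{eq:gain2} imply both
estimates for $U$ in $(H_{s+\gamma'})$.

\step4 It remains to improve $\beta$. We have
\[
z^{-1}\nabla_y\tilde w=z^{-1}\tilde{\nabla_yw}+z^{-1}\tilde{w_x}\,\nabla\beta .
\]
Let $z\to0$. The left-hand side tends to zero as a distribution in $y$, since
$\tilde w=O(z^2)$. The equation and \eqref{eq:graph} give $w_{xx}=2f+O(z)$, so
$z^{-1}\tilde{w_x}\to2f(\beta(y),y)$ uniformly. The functions
$z^{-1}\tilde{\nabla_yw}$ are locally bounded in $C^{s+\gamma'}$. Hence
$f(\beta(y),y)\nabla\beta(y)$ is locally $C^{s+\gamma'}$. The first factor is
positive and locally $C^{1+s}$, so $\nabla\beta$ is locally $C^{s+\gamma'}$. This
completes the induction.

Thus $\beta\in C^\infty$, and all $y$-derivatives of $\tilde w$ and $\tilde w_z$
are bounded near the origin. The equation expresses $\tilde w_{zz}$ through
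$\tilde w$, $\tilde w_z$ and $\nabla_y\tilde w$ with smooth coefficients. By
induction on the number of $z$-derivatives, all derivatives of $\tilde w$ are
bounded there.
\end{proof}

\subsection{Proof of the main theorem}
\step1 Let $p\in D_a$, and write $w=w_a$, $f=f_a$. Take a neighbourhood $O$ of $p$
in its leaf whose closure does not meet $D_{-a}$. Choose coordinates $(x,y)$ in
$O$, centred at $p$, in which $F_H=\partial_x$. Then $L$ has the form
\eqref{eq:L}. The field $b\cdot\nabla_y$ differs from $F_G$ by a smooth multiple of
$\partial_x$, so the commutator condition holds.

In $O$ the process \eqref{eq:M} is a supermartingale, and $w\ge0=w(p)$. Hence
$\EE_p\int_0^\sigma e^{-\alpha t}f(\Pi_t)\,dt\ge0$ for every stopping time
$\sigma$ not exceeding the exit time from $O$. This gives $f(p)\ge0$.

Suppose that $f(p)=0$ and $f_x(p)\ne0$, say $f_x(p)>0$. Let $\sigma$ be the first
time when $B$ leaves $(-2r,r)$ or $\Pi$ leaves $O$. Until then
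$f(\Pi_t)=f_x(p)B_t+O(t+r^2)$. The expectation above equals
$-\frac23f_x(p)r^3+O(r^4)$, which is a contradiction.

Consider the sign problem. If $\alpha c\ge1$, then $V_a<1/\alpha\le c$ and $D_a$ is
empty. Otherwise the components of $f_-$ are
\[
1-\alpha c+c_2\!\!\sum_{j:h_j<0}\!\!q_{ij}\ \text{ if }h_i>0,\qquad
-1-\alpha c-c_2\Bigl(\alpha+\!\!\sum_{j:h_j>0}\!\!q_{ij}\Bigr)\ \text{ if }h_i<0 .
\]
They have the signs of $h_i$. So where $f_-$ vanishes,
$F_Hf_-(\pi)=\sum_if_-(i)h_i\pi_i>0$. The case of $f_+$ is symmetric,and (i) is proved.

\step2 The martingale properties of \eqref{eq:M} give \eqref{eq:obst} in the
viscosity sense. For continuous functions and linear operators of the form
\eqref{eq:L}, viscosity and distributional inequalities are equivalent
\cite{Ishii}. In the same way $(L-\alpha)V_{-a}=-\ell_{-a}$ in $O$, so $V_{-a}$ is
smooth there. Since $V_a=c+k_{-a}+V_{-a}-w$, part (ii) follows from
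Propositions~\ref{pr:lip} and~\ref{pr:smooth}.

\step3 For (iii), mark by a superscript $\eps$ the objects corresponding to the
cost $c+\eps$, $\eps>0$. Then $f_a^\eps=f_a-\alpha\eps$. We claim that
\begin{equation}\label{eq:mono}
w_a^\eps\ge w_a,\qquad a=\pm1 .
\end{equation}
Let $\tau$ be the time of entry into $D_a\cup D_{-a}^\eps$. Until $\tau$ the
process
\begin{equation}\label{eq:super}
e^{-\alpha t}(w_a^\eps-w_a)(\Pi_t)+\alpha\eps\int_0^te^{-\alpha s}\,ds
\end{equation}
is a bounded supermartingale. If $\tau<\infty$, then at $\Pi_\tau$ either $w_a=0$
or $w_a^\eps=2(c+\eps)+k_++k_-\ge w_a$. This proves \eqref{eq:mono}. In particular
$D^\eps_{-a}\subset D_{-a}$.

\step4 We show that at a singular point $p\in D_a$
\begin{equation}\label{eq:unstable}
\lim_{\eps\downarrow0}\eps^{-2}w_a^\eps(p)=\infty .
\end{equation}
Use the chart of part~1 and the notation of the proof of
Proposition~\ref{pr:lip}, with $w$, $w^\eps$ and $f$ divided by $f(p)$. Fix a
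small $r$. Applying \eqref{eq:min} to $\zeta=\delta_vw$ and letting $v\to0$, we get
$|\nabla w(q)|\le C\,\EE_q\sigma$ for $q\in\Omega$, $|q|\le r^3$. Stopping
\eqref{eq:super} at $\sigma$ and using \eqref{eq:mono}, we get
$(w^\eps-w)(q)\ge C^{-1}\eps\,\EE_q\sigma$. So there is $\lambda>0$ such that
\begin{equation}\label{eq:hopf}
w^\eps\ge w+\lambda\eps|\nabla w|\quad\text{in }\Omega\cap\{|q|\le r^3\}.
\end{equation}

Suppose that $w^\eps(0)\le C_0\eps^2$ along a sequence $\eps\to0$. Pass to a
subsequence along which \eqref{eq:blow} holds with $\eps$ in place of $r$. As $p$
is singular, $w_\infty=\kappa x^2+(1-\kappa)t$.

Let $\kappa<1$. Then $w(0,\eps^2e)\ge(1-\kappa)\eps^2/2$ for small $\eps$. Hence
for some $t\in(0,\eps^2)$ the point $(0,te)$ lies in $\Omega$, and
$e\cdot\nabla_yw\ge(1-\kappa)/2$ there. By \eqref{eq:hopf},
$w^\eps(0,te)\ge C^{-1}\eps$. The functions $w^\eps$ are uniformly Lipschitz, so
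$w^\eps(0)\ge C^{-1}\eps-C\eps^2$, a contradiction.

Let $\kappa=1$. Fix $K>0$ and put $t=K\eps^2$. Let $\mathcal S$ be the event that
$|Z_s|<r^3$ for all $s\le t$; its probability tends to one. The supermartingale
property of \eqref{eq:M} for the cost $c+\eps$ and \eqref{eq:hopf} give
\[
w^\eps(0)\ge e^{-\alpha t}\,\EE_0\bigl[(w+\lambda\eps|w_x|)(Z_t);\mathcal S\bigr]
-t(1+o(1)).
\]
By \eqref{eq:blow}, $\eps^{-2}(w+\lambda\eps|w_x|)(Z_t)$ converges in law to
$B_K^2+2\lambda|B_K|$. Fatou's lemma yields $C_0\ge2\lambda\EE|B_K|$. This is
false for large $K$, and \eqref{eq:unstable} is proved.

\step5 Fix $\pi$ and $a=A_{0-}$, and let $\Lambda(c)$ be the value $V_a(\pi)$ as a
function of $c$. Let $\tau_1<\tau_2<\dots$ be the switching times of the control
$A^*$ that is optimal for $c$, and put $a_j=A^*_{\tau_j-}$. Terms with
$\tau_j=\infty$ are omitted below. The number
$\mathcal N=\EE_\pi\sum_je^{-\alpha\tau_j}$ is finite. At any fixed cost $c'$, the
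total cost of $A^*$ is $\Lambda(c)+(c'-c)\mathcal N$. So $\mathcal N$ is a
supergradient of the concave function $\Lambda$ at $c$.

Between the switches apply the submartingale property of $V^\eps_{\pm}$. At the
switches use $V_a^\eps=c+\eps+k_{-a}+V_{-a}^\eps-w_a^\eps$. Since $V^\eps_\pm$ are
bounded and $\tau_j\to\infty$, we obtain
\[
\EE_\pi\sum_je^{-\alpha\tau_j}w^\eps_{a_j}(\Pi_{\tau_j})
\le\Lambda(c)+\eps\mathcal N-\Lambda(c+\eps).
\]
A concave function is twice differentiable at almost every $c$, and for such $c$
the right-hand side is $O(\eps^2)$. By Fatou's lemma, almost surely
\[
\liminf_{\eps\downarrow0}\eps^{-2}w_{a_j}^\eps(\Pi_{\tau_j})<\infty
\quad\text{whenever }\tau_j<\infty .
\]
By \eqref{eq:unstable}, none of the points $\Pi_{\tau_j}$ is singular. If
$\tau_j>0$, then $\Pi_{\tau_j}$ is a boundary point of $D_{a_j}$ in its leaf. In
the sign problem it is therefore regular by (i) and (ii). \qed

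\subsection{Proofs for the particular problems}
\begin{proof}[Proof of Theorem~\ref{th:small}]
Put $\rho=c^{1/3}$, $d=V_--V_+$ and $g(\pi)=\sum_i\pi_i\sgn h_i$. Then
$w_\mp=c\mp d$ and $f_\mp=\pm g-\alpha c$. We use the coordinates
\eqref{eq:coord}. By the implicit function theorem they extend smoothly to a
neighbourhood of the closure of $[-1,1]\times\Gamma$, so $\nu$ and $b$ are bounded
and Lipschitz on this set. With $h_*=\min|h_i|$, we have
\[
g(0,y)=0,\qquad g_x(0,y)=\sum_i|h_i|y_i=:m(y)\ge h_*,\qquad
g\sgn x\ge\tanh(h_*|x|).
\]
Constants below do not depend on $c$, which is assumed small.

\step1 Let $g(\pi)\ge\delta>0$. Let $\sigma$ be the first time when $\Pi_t\in D_-$,
or $g(\Pi_t)=\delta/2$, or $t=1$. The process $g(\Pi)$ has bounded coefficients, so
$\PP_\pi(\Pi_\sigma\notin D_-)\le C\delta^{-2}\EE_\pi\sigma$. If
$\delta>2\alpha c$, then \eqref{eq:M} and $w_-\le2c$ give
\[
w_-(\pi)\le\bigl(Cc\delta^{-2}-e^{-\alpha}(\delta/2-\alpha c)\bigr)\EE_\pi\sigma .
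\]
This is non-positive when $\delta$ is a large multiple of $\rho$. By symmetry,
there is $K$ such that $d=c$ for $x\ge K\rho$ and $d=-c$ for $x\le-K\rho$.

\step2 Start two copies $Z$, $Z'$ of the filter from $q$, $q'$ with
$|q'-q|\le\rho$, and drive them by the same Brownian motion. Let $\sigma$ be the
first time when $d(Z_t')=c$, or $d(Z_t)=-c$, or $t=t_0$. Before $\sigma$ we have
$x_t'<K\rho$ and $x_t>-K\rho$. The noise cancels in $Z'-Z$. So if the constant
$t_0$ is small, then for $t<\sigma$
\[
|(Z_t'-Z_t)-(q'-q)|\le|q'-q|/4,\qquad |x_t|,|x_t'|\le(K+2)\rho .
\]
It\^o's formula for $x_t^2$ now shows that $\EE\sigma\le C\rho^2$.

Let $\omega$ be the modulus of continuity of $d$. On $\{\sigma<t_0\}$ we have
$d(Z'_\sigma)\ge d(Z_\sigma)$, and $\PP(\sigma=t_0)\le\EE\sigma/t_0$. Hence
\eqref{eq:M} gives
\begin{equation}\label{eq:couple}
d(q')-d(q)\ge\EE\int_0^\sigma e^{-\alpha t}\bigl(g(Z_t')-g(Z_t)\bigr)\,dt
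-\omega(2|q'-q|)\,\frac{\EE\sigma}{t_0}.
\end{equation}
Exchanging $q$ and $q'$, we get $\omega(u)\le C\rho^2(u+\omega(2u))$ for
$u\le\rho$. For $u\ge\rho$ we have $\omega(u)\le2c\le2\rho^2u$. Induction over
dyadic ranges of $u$ gives $\omega(u)\le C\rho^2u$ for all $u$.

Now take $q'-q=(u,v)$ with $|v|\le u\le\rho/2$. For $|x|\le(K+2)\rho$ we have
$g_x\ge h_*/2$ and $|\nabla_yg|\le C\rho$. So $g(Z_t')-g(Z_t)\ge h_*u/8$ before
$\sigma$, and the right-hand side of \eqref{eq:couple} is non-negative. Thus $d$
is non-decreasing in these directions, and $D_\pm$ have the stated form with
$1$-Lipschitz $\beta_0$, $\beta_1$. At a boundary point the limit in
Theorem~\ref{th:main}(ii) is then $1/2$, so the point is regular.

\step3 Fix $y$. Since the Lipschitz constant of $d$ is $O(\rho^2)$, the equation
$(L-\alpha)d=-g$ on the leaf gives
\[
d_{xx}=-2m(y)x+O(\rho^2),\qquad \beta_0<x<\beta_1 .
\]
By smooth fit, $d_x=0$ at both ends. Hence $\beta_0+\beta_1=O(\rho^2)$ and
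$d_x=m(y)(\beta_1^2-x^2)+O(\rho^3)$. Integrating once more, we get
$2c=\frac43m(y)\beta_1^3+O(\rho^4)$, which proves the expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:disorder}]
Let $m$ be the indicator of $E_0$, let $V$ be the value function, and put $w=m-V$.
Then $w$ is convex and $0\le w\le m$, so the stopping set $D=\{w=0\}$ is convex. Put
$f=c(1-m)+Qm$, and note that $f\ge c-Cm$. The process
$w(\Pi_t)-\int_0^tf(\Pi_s)\,ds$ is a supermartingale, and a martingale until $\Pi$
enters $D$. So \eqref{eq:obst} holds on each leaf with $\alpha=0$.

Let $m(\pi)$ be small. Let $\sigma$ be the first time when $\Pi_t\in D$, or
$m(\Pi_t)=2m(\pi)$, or $t=1$. Until $\sigma$ the coefficients of $m(\Pi)$ are
bounded by $Cm(\pi)$, so $\PP_\pi(\Pi_\sigma\notin D)\le C\,\EE_\pi\sigma$. Then
$w(\pi)\le(Cm(\pi)-c/2)\EE_\pi\sigma\le0$. Thus $D$ contains all $\pi$ with $m(\pi)$
small.

Let $p\in\Delta$ be a boundary point of $D$. We have $F_H(p)=h(p)(p^*-p)$, where
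$p^*=Hp/h(p)$ is a probability vector with $m(p^*)=0$. By convexity, near $p$ the
set $D$ contains an open cone with vertex $p$ around the direction $F_H(p)$, and
does not meet the opposite cone. So $p$ is a boundary point in its leaf, and
$\PP_p(\Pi_t\in D)\to1/2$.

If $f(p)=0$, then $F_Hf(p)=h(p)f(p^*)=c\,h(p)>0$. The argument for
Theorem~\ref{th:main}(i) therefore shows that $f(p)>0$. Now
Propositions~\ref{pr:lip} and~\ref{pr:smooth} apply at $p$. Away from the boundary,
$V$ is smooth on the leaf by H\"ormander's theorem.
\end{proof}

\appendix
\section*{Appendix: Interior estimates and approximation}
Throughout, $\eta\in C_c^\infty(\bbR^n)$ has integral one,
$\eta_\eps(y)=\eps^{-n}\eta(y/\eps)$, and convolutions act on $y$.

Let $L_0=\frac12\partial_x^2+b\cdot\nabla_y$ satisfy the commutator condition in
$O$. Consider Lipschitz functions $u$ supported in a fixed compact subset of $O$,
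for which $\|u\|_{L_0}=\|u\|_\infty+\|L_0u\|_\infty$ is finite. The theorem of
Rothschild and Stein \cite[Theorem~18]{RS}, see also \cite{BZ}, gives
$\gamma\in(0,1)$ such that for all $1<q<\infty$
\begin{equation}\label{eq:RS}
\|u\|_{C^\gamma}\le C\|u\|_{L_0},\qquad \|u_{xx}\|_{L^q}\le C_q\|u\|_{L_0}.
\end{equation}
Let us deduce that
\begin{equation}\label{eq:interp}
\|u_x\|_\infty\le C\|u\|_\infty^{2/5}\|u\|_{L_0}^{3/5}.
\end{equation}

Assume $\|u\|_{L_0}=1$. Write $u=\sum_{j\ge0}u_j$, where $u_0=\eta*u$ and
$u_j=(\eta_{2^{-j}}-\eta_{2^{1-j}})*u$ for $j\ge1$. By \eqref{eq:RS} and the
inequalities of Minkowski and H\"older,
\[
\|u_j\|_\infty\le C\min(\|u\|_\infty,2^{-j\gamma}),\qquad
\sup_y\|\partial_x^2u_j(\cdot,y)\|_{L^q(\bbR)}\le C_q2^{jn/q}.
\]
On the line, $\|g'\|_\infty\le2\|g\|_\infty/l+l^{1-1/q}\|g''\|_{L^q}$ for all
$l>0$. So $\|g'\|_\infty\le C\|g\|_\infty^\mu\|g''\|_{L^q}^{1-\mu}$ with
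$\mu=(q-1)/(2q-1)$. For $q>3$ we get
\[
\|\partial_xu_j\|_\infty\le C_q\|u\|_\infty^{2/5}\,2^{-j\gamma(\mu-2/5)+jn/q}.
\]
As $\mu\to1/2$ when $q\to\infty$, this is summable for large $q$, and
\eqref{eq:interp} follows.

Next let $Tg=g-\eta_\eps*g$. Then $T^mg=g-\psi_\eps*g$ for some
$\psi\in C_c^\infty$ with integral one. Since $T$ lowers the degree of a
polynomial, $T^m$ annihilates polynomials of degree less than $m$. Let $s\ge0$ be
zero or non-integer, and let $m>s+2$. For a Lipschitz function $g$ and a vector
field $b$ on $\bbR^n$,
\begin{equation}\label{eq:A1}
\|T^mg\|_\infty\le C\eps^s\|g\|_{C^s},\qquad
\|[b\cdot\nabla,T^m]g\|_\infty\le C\eps^s\|b\|_{C^{1+s}}\|g\|_{C^s}.
\end{equation}
The first bound is Taylor's formula. For the second, fix $y$ and put
$\Phi=(b-b(y))g$. The commutator at $y$ equals
\[
(\psi_\eps*\dv\Phi)(y)-\bigl(\psi_\eps*(g\dv b)\bigr)(y).
\]
For $s=0$ both terms are bounded, as one sees by moving the divergence in the first
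term to $\psi_\eps$. For $s>0$, the field $\Phi$ differs by $O(|\cdot-y|^{1+s})$
from a polynomial field of degree less than $1+s$, whose divergence at $y$ is
$(g\dv b)(y)$. So both terms equal $(g\dv b)(y)+O(\eps^s)$. Only the values of $b$
near the support of $g$ are involved.

Conversely, for non-integer $s>0$, any $m\ge1$ and any $\eps_0>0$,
\begin{equation}\label{eq:A2}
\|g\|_{C^s}\le C\Bigl(\|g\|_\infty+\sup_{\eps\le\eps_0}\eps^{-s}\|T^mg\|_\infty\Bigr).
\end{equation}
Indeed, put $\eps_j=2^{-j}\eps_0$ and $g_j=\psi_{\eps_j}*g$. Then
\[
g_{j+1}-g_j=\psi_{\eps_{j+1}}*(g-g_j)-\psi_{\eps_j}*(g-g_{j+1}).
\]
So the derivatives of order $l$ of $g_{j+1}-g_j$ are $O(\eps_j^{s-l})$ for every
$l$, and summation over $j$ gives \eqref{eq:A2}.

\end{document}
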